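# ACTIVE ANOMALY DETECTION WITH SWITCHING COST: A PROOF BY COUNTING INVERSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A searcher probes one of $M$ processes at a time in order to locate an anomaly, paying $c$ per observation, $s$ per switch and $1$ for a wrong answer. Chen, Huang, Feng, Zhao and Hu showed that their Deterministic Bounded Switching (DBS) policy is asymptotically Bayes optimal as $c\to0$ with $s=O(c)$. We give a short, self-contained proof. One count, which depends on neither the policy nor its threshold, bounds both the wasted observations and the switches, and its mean is bounded by a geometric series. We assume a positive prior and known observation distributions whose two Kullback–Leibler divergences are positive and finite. The proof covers any known number of anomalies and needs only $s=o(-c\log c)$.

*Index Terms*: Active hypothesis testing, anomaly detection, switching cost.

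## 1. INTRODUCTION

We study the search for anomalous processes (targets) among $M$ processes (cells) when moving between cells is costly. The DBS policy of Chen et al. [1] scores each cell by its accumulated log-likelihood ratio. Depending on the parameters, it either follows the highest score until the target is confirmed, or follows the lowest score and discards normal cells in turn. The main theorem of [1] states that this policy attains the optimal Bayes risk to first order.

The difficulty is that the order of the probes depends on all earlier observations. Our proof does not track that order. We view each cell's score as a random walk indexed by its own sample count, and count the *inversions*: pairs of positions at which a target's walk is no higher than a normal cell's walk. When the policy follows the highest score, every probe of a normal cell exhibits an inversion, and so does every switch to a target. The expected number of inversions is finite, which gives the upper bound. Allowing several targets makes the other case of the policy a mirror image of this one, so it needs no separate analysis.

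**Related Work:** The subject goes back to Chernoff [2]. Cohen and Zhao [3] proved the asymptotic optimality of a deterministic policy without switching cost by analysing three last passage times. They also described the rules that declare cells one at a time, which we use for several targets, and noted the saving in switches [3, Sec. IV-A]. The proof in [1] imports the lower bound and an exponential tail lemma from [3]. It then divides the search into stages and studies three random times in each stage. The proof below uses no stages, no last passage times and no result of [1] or [3].

Vaidhiyan and Sundaresan [4] treated switching cost with a randomized policy. Lambez and Cohen [5] obtained a bounded expected number of switches for a different policy, which has exploration and exploitation phases and can probe several cells at once. Tsopelakos and Fellouris [6] analysed ordering rules in a more general model, without switching cost, through consistency and the convergence of sampling frequencies. Xing and Fellouris [7] observed that when every stream is sampled until its own sequential test ends, the sampling order does not affect the sample sizes. Step (a) of our Lemma 1 is the same observation. DBS, however, leaves some cells unresolved, so their samples must be bounded separately, as must the switches.

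Several other ingredients are borrowed. Staying with a cell while its evidence is favourable is the principle of classical scanning rules [8], [9]. Drawing each cell's observations in advance and summing over pairs of sample counts are familiar in bandit theory [10], [11]. The lower bound is the standard change-of-measure argument with the Bretagnolle–Huber inequality [11], [12], and we include its proof. Our contribution is the reduction of both remaining costs to a single inversion count (Lemma 1).

## 2. PROBLEM FORMULATION

There are $M$ cells, of which $L$ are targets, where $1\le L<M$ is known. The model of [1] is $L=1$, although its poster version writes the rate for general $L$. For a set $A$ of $L$ cells, $H_A$ is the hypothesis that $A$ is the set of targets. We write $\mathbf P_A$ and $\mathbf E_A$ for the corresponding probability and expectation, and $\pi_A$ for its prior probability.

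One cell is probed at each time. It returns a fresh independent observation, with density $g$ if the cell is a target and $f$ otherwise. The quantities $M,L,f,g,\pi$ are fixed, and we assume throughout that

$$
D_g\triangleq D(g\|f)\in(0,\infty),\qquad D_f\triangleq D(f\|g)\in(0,\infty),\qquad \pi_0\triangleq\min_A\pi_A>0. \tag{1}
$$

These nondegeneracy conditions are implicit in [1]. They imply that $f$ and $g$ are mutually absolutely continuous, that $\log(g/f)$ is integrable under both, and that

$$
\rho\triangleq\int\sqrt{fg}<1 .
$$

A policy $\Gamma=(\phi,\tau,\delta)$ chooses the cell $\phi(n)$ from the first $n-1$ observations, stops at a stopping time $\tau$, and outputs a set $\delta$ based on what it has seen. It may use independent randomization. Let $\tau_s$ be the number of times $n$ with $2\le n\le\tau$ and $\phi(n)\ne\phi(n-1)$. Put $\alpha_A=\mathbf P_A(\delta\ne A)$, $P_e=\sum_A\pi_A\alpha_A$ and $\mathbf E=\sum_A\pi_A\mathbf E_A$. For $0<c<1$ and $s\ge0$, the Bayes risk is

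$$
R(\Gamma)=P_e+c\,\mathbf E\tau+s\,\mathbf E\tau_s .
$$

## 3. THE DBS POLICY

Let $y(t)$ be the observation at time $t$. The threshold and the score of cell $i$ are

$$
b\triangleq-\log c,\qquad S_i(n)\triangleq\sum_{t=1}^n\mathbf 1\{\phi(t)=i\}\log\frac{g(y(t))}{f(y(t))}.
$$

The policy is in Case I if

$$
\frac{D_g}{L}+\Delta\ge\frac{D_f}{M-L},\qquad\text{where}\quad \Delta\triangleq\frac{s(M-2)D_gD_f}{cb\,(M-1)}, \tag{2}
$$

and in Case II otherwise.

**In Case I**, let $\mathcal B(n)=\{i:S_i(n)>b\}$ and

$$
\phi(n+1)\in\arg\max_{i\notin\mathcal B(n)}S_i(n),\qquad \tau=\inf\{n:|\mathcal B(n)|=L\},\qquad \delta=\mathcal B(\tau). \tag{3}
$$

**In Case II**, let $\mathcal B(n)=\{i:S_i(n)<-b\}$ and

$$
\phi(n+1)\in\arg\min_{i\notin\mathcal B(n)}S_i(n),\qquad \tau=\inf\{n:|\mathcal B(n)|=M-L\},\qquad \delta=\{1,\dots,M\}\setminus\mathcal B(\tau). \tag{4}
$$

Ties are broken arbitrarily. Cells in $\mathcal B(n)$ are called *declared*. A declared cell is never probed again, so it stays declared. For $L=1$ this is exactly the policy of [1].

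## 4. ASYMPTOTIC OPTIMALITY OF THE DBS POLICY

**Theorem 1.** *Assume (1), and let $R^*$ be the Bayes risk of the DBS policy. If $s=o(-c\log c)$, and in particular if $s=O(c)$, then*

$$
R^*\sim\frac{-c\log c}{I^*(M,L)}\sim\inf_\Gamma R(\Gamma)\qquad\text{as }c\to0,
$$

*where $\sim$ means that the ratio tends to one, and*

$$
I^*=I^*(M,L)\triangleq\begin{cases}D_g/L&\text{in Case I},\\ D_f/(M-L)&\text{in Case II}.\end{cases}
$$

*Proof.* Define the constants

$$
I\triangleq\max\Big\{\frac{D_g}{L},\frac{D_f}{M-L}\Big\},\qquad C\triangleq\frac{L(M-L)}{(1-\rho)^2}.
$$

Propositions 1 and 2, proved in the Appendix, give

$$
\frac{cb}{I}-O(c)\;\le\;\inf_\Gamma R(\Gamma)\;\le\;R^*\;\le\;(1+o(1))\frac{cb}{I^*}+Mc+(c+2s)C .
$$

By (2), $I-|\Delta|\le I^*\le I$ in both cases. Since $s=o(cb)$, we have $\Delta\to0$, and hence $I^*\to I$. Both ends of the display are therefore $(1+o(1))\,cb/I^*$. ∎

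The proof applies unchanged to any other offset $\Delta$ that tends to zero.

## 5. NUMERICAL RESULTS

Proposition 2 bounds the expected number of switches by $2C$ for every $c$ and $s$. We evaluate this bound for the two Poisson examples in the poster version of [1], where $M=5$, $L=1$ and $\rho=\exp\{-(\sqrt{\lambda_f}-\sqrt{\lambda_g})^2/2\}$. The entries come from the formula, not from simulation, and the constant has not been optimized.

| $\lambda_f$ | $\lambda_g$ | $\rho$ | Upper bound on $\mathbf E\tau_s$ |
|---|---|---|---|
| 1 | 0.1 | 0.792 | 185 |
| 1.5 | 0.001 | 0.491 | 31 |

## 6. CONCLUSION

Under (1), the probing cost of the DBS policy is bounded by ordinary first passage times and one inversion count of finite mean. This yields the theorem of [1], for any known number of targets and for $s=o(-c\log c)$, together with an explicit bound on the expected number of switches. The argument uses the fact that only one score changes at each step. We have not treated simultaneous probing of several cells.

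## APPENDIX

### 1) The Lower Bound on the Bayes Risk

**Proposition 1.** *Under (1), every policy satisfies*

$$
R(\Gamma)\ge\frac cI\Big(b+1+\log\frac{\pi_0I}{2}\Big).
$$

*Proof.* We may assume that $t\triangleq\mathbf E\tau$ is finite, so that $\tau$ has finite mean under every hypothesis. Choose $A$ with $\mathbf E_A\tau\le t$. Let $n_i$ be the expected number of probes of cell $i$ under $H_A$. Choose $m$ minimizing $n_i$ over $i\in A$, and $j$ minimizing $n_i$ over $i\notin A$. Let $A'$ be $A$ with $m$ replaced by $j$, and put $\Lambda=S_m(\tau)-S_j(\tau)$.

The event $\{\tau\ge n,\ \phi(n)=i\}$ is determined before the $n$th observation. Summing over $n$, which is justified by the integrability of $\tau$ and of $\log(g/f)$, gives

$$
\mathbf E_A\Lambda=D_gn_m+D_fn_j\le I\,\big(Ln_m+(M-L)n_j\big)\le It. \tag{5}
$$

The hypotheses $H_A$ and $H_{A'}$ differ only at cells $m$ and $j$, so $e^{-\Lambda}$ is the likelihood ratio of $H_{A'}$ to $H_A$ for the history up to $\tau$. By the Cauchy–Schwarz inequality, every event $F$ determined by that history satisfies

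$$
\mathbf E_A\big[e^{-\Lambda/2}\mathbf 1_F\big]\le\sqrt{\mathbf P_A(F)\,\mathbf P_{A'}(F)} .
$$

Apply this to $F=\{\delta\ne A\}$ and to $F=\{\delta=A\}$. With (5) and Jensen's inequality, we get

$$
e^{-It/2}\le\mathbf E_Ae^{-\Lambda/2}\le\sqrt{\alpha_A}+\sqrt{\alpha_{A'}}\le\sqrt{2P_e/\pi_0}.
$$

Hence $R(\Gamma)\ge\frac{\pi_0}{2}e^{-It}+ct$. Over all real $t$, the right side is smallest when $e^{-It}=2c/(\pi_0I)$, where it equals the stated bound. ∎

### 2) The Upper Bound for the DBS Policy

Fix $H_A$. Draw in advance an i.i.d. sequence of observations for each cell, independently across cells, and let each probe read the next unread entry of its cell. That entry is independent of what has been read so far, so the law of the search is unchanged.

Let $W_i(k)$ be the sum of $\log(g/f)$ over the first $k$ entries of cell $i$, with $W_i(0)=0$. The $W_i$ are independent random walks, and cell $i$ has score $W_i(k)$ after it has been probed $k$ times. For $m\in A$, put $T_m=\inf\{k:W_m(k)>b\}$.

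**Definition 1.** An *inversion* is a quadruple $(m,k,j,r)$ with $m\in A$, $j\notin A$ and integers $k,r\ge0$, such that $W_m(k)\le W_j(r)$. Let $N$ be the number of inversions.

**Lemma 1.** *On every sample path, the rule (3) satisfies*

$$
\tau\le\sum_{m\in A}T_m+N,\qquad \tau_s\le2N .
$$

*Proof.* Label a probe $(i,k)$ if it is made on cell $i$ after exactly $k$ earlier probes of that cell. Distinct probes have distinct labels.

(a) *Probes of targets.* A target $m$ is declared once it has been probed $T_m$ times, so it is probed at most $T_m$ times.

(b) *Probes of normal cells.* Consider a probe $(j,r)$ with $j\notin A$. Just before it, fewer than $L$ cells are declared, so some target $m$ is undeclared. Let $W_m(k)$ be its current score. Since the rule selected $j$, we have $W_m(k)\le W_j(r)$. Thus $(j,r)$ is the second half of an inversion, and there are at most $N$ such probes.

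(c) *Switches to targets.* We claim that whenever a cell is selected, all other undeclared cells have score at most $0$. This holds at the first probe. If it holds at one probe, then afterwards the cell just probed is the only undeclared cell that can have a positive score. If that cell is undeclared and has a positive score, it is selected again. Otherwise all undeclared scores are at most $0$. In both cases the claim holds at the next probe.

A switch therefore always goes to a cell whose score is at most $0$. If the switch has label $(m,k)$ with $m\in A$, then $W_m(k)\le0=W_j(0)$ for any $j\notin A$. Thus $(m,k)$ is the first half of an inversion, and there are at most $N$ such switches.

Steps (a) and (b) bound $\tau$. Every switch to a normal cell is a probe counted in (b), so steps (b) and (c) bound $\tau_s$. ∎

**Proposition 2.** *Under (1), for all $0<c<1$ and $s\ge0$, the DBS policy satisfies $P_e\le Mc$ and $\mathbf E\tau_s\le2C$. Moreover, as $c\to0$, uniformly in $s$,*

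$$
\mathbf E\tau\le(1+o(1))\frac{b}{I^*}+C .
$$

*Proof.* We first analyse the rule (3) under $H_A$, without assuming (2).

*Inversions.* One step of $W_j$, for $j\notin A$, multiplies $e^{W_j/2}$ by a factor of mean $\int f\sqrt{g/f}=\rho$. One step of $W_m$, for $m\in A$, multiplies $e^{-W_m/2}$ by a factor of mean $\int g\sqrt{f/g}=\rho$. By Markov's inequality and independence,

$$
\mathbf P_A\big(W_m(k)\le W_j(r)\big)\le\mathbf E_A\,e^{(W_j(r)-W_m(k))/2}=\rho^{k+r}.
$$

Summing over all quadruples gives $\mathbf E_AN\le C$.

*First passage times.* We use the usual truncation from renewal theory. For $m\in A$, replace each increment $X$ of $W_m$ by $\min(X,\sqrt b)$, and let $\mu_b$ be the mean of a truncated increment. By dominated convergence, $\mu_b\to D_g>0$ as $b\to\infty$.

For $n\ge1$, put $\sigma=\min(T_m,n)$. The first $\sigma$ truncated increments sum to at most $W_m(\sigma-1)+\sqrt b\le b+\sqrt b$. Since $\sigma$ is a bounded stopping time, this sum has mean $\mu_b\mathbf E_A\sigma$ by Wald's equation [13]. Letting $n\to\infty$ gives, for large $b$,

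$$
\mathbf E_AT_m\le\frac{b+\sqrt b}{\mu_b}=(1+o(1))\frac b{D_g}.
$$

As $T_m$ is nondecreasing in $b$, its mean is finite for every $b$. Lemma 1 now shows that $\tau$ is almost surely finite, that $\mathbf E_A\tau_s\le2C$, and that $\mathbf E_A\tau\le(1+o(1))Lb/D_g+C$.

*Errors.* The output is wrong only if some cell $j\notin A$ is declared, which requires $e^{W_j(r)}>1/c$ for some $r$. The sequence $e^{W_j(r)}$ is a nonnegative martingale starting at $1$. By Ville's inequality [14], such a martingale ever exceeds $1/c$ with probability at most $c$. Hence $\alpha_A\le Mc$. Averaging over $A$ proves the proposition in Case I.

*Case II.* Exchange $f$ with $g$, $A$ with its complement, and $L$ with $M-L$. Every score changes sign, the rule (4) becomes the rule (3), and $\rho$ and $C$ are unchanged. The bounds above therefore hold for (4), with $L/D_g$ replaced by $(M-L)/D_f$. ∎

## REFERENCES

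[1] D. Chen, Q. Huang, H. Feng, Q. Zhao, and B. Hu, "Active anomaly detection with switching cost," arXiv:1810.11800, 2018, and the poster of the same title.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, no. 3, pp. 755–770, 1959.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, pp. 1432–1450, 2015; arXiv:1403.1023.

[4] N. K. Vaidhiyan and R. Sundaresan, "Active search with a cost for switching actions," in *Information Theory and Applications Workshop*, 2015, pp. 17–24.

[5] T. Lambez and K. Cohen, "Anomaly search with multiple plays under delay and switching costs," arXiv:2108.03082, 2021.

[6] A. Tsopelakos and G. Fellouris, "Asymptotically optimal sequential anomaly identification with ordering sampling rules," arXiv:2309.14528, 2023.

[7] Y. Xing and G. Fellouris, "Active sequential signal detection with asynchronous decisions," arXiv:2604.04755, 2026.

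[8] K. Sh. Zigangirov, "On a problem of optimal scanning," *Theory Probab. Appl.*, vol. 11, no. 2, pp. 294–298, 1966.

[9] V. Dragalin, "A simple and effective scanning rule for a multi-channel system," *Metrika*, vol. 43, pp. 165–182, 1996.

[10] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[12] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Z. Wahrsch. Verw. Gebiete*, vol. 47, pp. 119–137, 1979.

[13] A. Wald, *Sequential Analysis*, Wiley, 1947.

[14] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939.
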